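\documentclass[a4paper,10pt]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pt}[1]{\langle #1\rangle}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Lk}{\mathrm{Lk}}

\title{Combinatorial metrics of bounded degree: perfect linear codes and optimal redundancy for one error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study linear codes over a fixed field $\F$ that correct one error in a combinatorial metric, assuming that each coordinate shares a basic set with a bounded number of others. For large lengths we characterize the metrics of this kind that admit a perfect code: the size of the unit ball must be a power of $q$, and a divisibility condition, which can be tested on boundedly many coordinates at a time, must hold. It follows that $r$ check symbols suffice whenever the ball has at most $q^r-O(1)$ elements. We also find the exact optimal redundancy for a fixed box-shaped burst (with sides at least $2$) in large arrays of any dimension, and we classify the large set-sequential graphs of bounded degree without isolated vertices.
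\end{abstract}

\section{Introduction}

A metric is of interest to coding theory because of the codes it allows. For the Hamming metric and a single error, the situation is as good as possible: whenever counting permits it, there is a linear code in which every syndrome corresponds to exactly one correctable error. Gabidulin's combinatorial metrics \cite{gab} describe channels in which one error may corrupt any part of one set from a prescribed list, such as a byte, a burst or a cluster of cells in an array. Pinheiro, Machado and Firer \cite{pmf} examined how much of the classical theory survives for these metrics. They found that the MacWilliams identity survives only for partitions into equal blocks, and that the extension property is also very restrictive. We show that the existence of Hamming codes is far more robust.

Perfect codes have been studied for particular families. For block metrics \cite{fxh}, they correspond to vector space partitions \cite{hs}. For bursts of length $b$, optimum cyclic codes were found in \cite{amot}. Etzion constructed perfect codes for $b=2$ over $\mathbb{F}_2$ \cite{et1} and $\mathbb{F}_3$ \cite{et2}, and conjectured in \cite{et2} that no other pair $(b,q)$ with $b>1$ occurs. For multidimensional clusters, the constructions of \cite{se,ey} are optimal in some cases, but in general use additional check symbols. When $q=2$ and the basic sets are the edges of a graph, a perfect code is the same as a set-sequential labelling of the graph \cite{hegde,bgs}. The Odd Tree Conjecture \cite{gk} asserts that such a labelling exists for every tree on $2^m$ vertices with all degrees odd.

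We treat all these families together. Fix $q$ and a bound $D$ on the number of coordinates that share a basic set with a given one, and let $B$ be the unit ball. Our main result, Theorem \ref{main}, says that if $|B|=q^r$ with $r$ large, then a perfect linear code exists if, and only if, the necessary divisibility condition of Definition \ref{div} holds. No symmetry or geometry of the covering is assumed. For fixed $q$ and $D$, the condition can be decided in polynomial time. Three consequences follow.
\begin{itemize}
\item If $|B|\le q^r-C'$, where $C'$ depends only on $q$ and $D$, then $r$ check symbols suffice (Theorem \ref{additive}). Thus the sphere-packing bound is tight up to a bounded number of \emph{syndromes}.
\item For $b_1\times\dots\times b_d$ bursts with fixed $b_i\ge2$, in arrays of large volume with sides $n_i\ge 3b_i$, the optimal redundancy is exactly $\lceil\log_q|B|\rceil$ (Theorem \ref{box}). This gives perfect codes for two-dimensional bursts, and the case $d=1$ disproves Etzion's conjecture.
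\item For large graphs of bounded degree without isolated vertices, counting and one parity obstruction decide whether the graph is set-sequential (Theorem \ref{graph}). This proves the Odd Tree Conjecture for large trees of bounded degree.
\end{itemize}
All the results concern linear codes and one error. The constants come from a limiting argument and we give no numerical values for them.

The proof uses the absorption method. The idea of turning a signed solution into a true one by splitting and cancelling is Keevash's \cite{kee}, and it was adapted to vector spaces in \cite{kss}. The overall plan is close to that of M\"uyesser and Pokrovskiy \cite{mp1}, who also characterized the trees of bounded degree having a harmonious-type labelling by an abelian group \cite{mp2}. We use a matching theorem of Kahn \cite{kahn} and a template of Montgomery \cite{mont}. The particular difficulty here is that the obstructions are polynomial and not only linear, and that the absorbers must be built from whatever neighbourhoods the covering happens to contain.

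Section \ref{prel} contains the definitions. Section \ref{cubes} introduces the group in which the obstructions lie, and Section \ref{switches} develops the local modifications of a parity-check matrix. In Section \ref{almost} we cover almost all syndromes. The main theorem is proved in Section \ref{perfect} and applied in Section \ref{appl}.

\section{Preliminaries}\label{prel}

Let $q$ be a power of the prime $p$ and let $\cF$ be a covering of $[n]=\{1,\dots,n\}$ by subsets, called \emph{basic sets}. The weight $\mathrm{wt}_\cF(x)$ of $x\in\F^n$ is the least number of basic sets needed to cover its support. We write
\[
B=\{x:\mathrm{wt}_\cF(x)\le1\},\qquad B_S=\{x\in B:\mathrm{supp}(x)\subset S\}.
\]
Two different coordinates are \emph{neighbours} if some basic set contains both. Distances between coordinates refer to the resulting graph, and the \emph{degree} of $\cF$ is the maximum degree of that graph. Throughout, $q$ and $D\ge1$ are fixed and coverings have degree at most $D$.

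\begin{example}[Box bursts]\label{exbox}
The coordinates are the cells of an $n_1\times\dots\times n_d$ array, and the basic sets are the $b_1\times\dots\times b_d$ boxes contained in it. The degree is less than $\prod(2b_i-1)$. For $d=1$ this is the $b$-burst metric.
\end{example}

\begin{example}[Graphs]\label{exgraph}
The edges of a graph without isolated vertices cover its vertex set. The degree of this covering is the maximum degree of the graph.
\end{example}

Let $V=\F^r$ and let $H:\F^n\to V$ be linear. The code $\ker H$ corrects one error if, and only if, $H$ is injective on $B$. This forces $|B|\le q^r$, which is the sphere-packing bound. We call the code \emph{perfect} if $H$ maps $B$ bijectively onto $V$.

\begin{definition}\label{div}
A covering is \emph{$C$-divisible} if, for every $S\subset[n]$ with $|S|\le C$, there is a linear map $H$ from $\F^n$ to some vector space $X$ such that
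\begin{enumerate}
\item $H$ is injective on $B_S$;
\item $|\{x\in B:Hx=a\}|$ is divisible by $q^C$ for every $a\in X$.
\end{enumerate}
\end{definition}
Composing with a projection onto $H(\F^S)$, we may always assume $\dim X\le|S|$.

\begin{proposition}\label{nec}
If $\cF$ admits a perfect code and $|B|=q^r$ with $r\ge2C$, then $\cF$ is $C$-divisible.
\end{proposition}
\begin{proof}
Compose the parity-check map $H$ with a surjection $V\to\F^C$ that is injective on $H(\F^S)$. Every vector then has $q^{r-C}$ preimages in $B$.\qed
\end{proof}

We write $\pt{x}$ for the projective point of $x\ne0$, and $\PP(A)$ for the set of points of the nonzero vectors in $A$. Let $\mathcal A(V)$ be the free abelian group on $\PP(V)$ and one more symbol $\pt0$, with the $\ell^1$-norm $\|\cdot\|$. A set of points is identified with the sum of its elements. Linear maps act on these groups by $\phi\pt{x}=\pt{\phi(x)}$.

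A \emph{labelling} $h$ assigns vectors of $V$ to the coordinates in some domain $\Omega\subset[n]$. It defines a linear map $H$ whose columns are the labels, with zero columns outside $\Omega$. Its \emph{image} is
\[
\sum_{\pt{x}\in\PP(B_\Omega)}\pt{Hx}\in\mathcal A(V),
\]
and $h$ is \emph{proper} if the image is a set of points, that is, if $H$ is injective on $B_\Omega$. A perfect code is given by a labelling of $[n]$ with image $\PP(V)$.

We shall use two known results.

\begin{proposition}[Kahn \cite{kahn}]\label{kahn}
For all $k$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose the edges of a hypergraph have size at most $k$ and carry nonnegative weights, with total at most $1$ at each vertex and at most $\delta$ at each pair of vertices. Then there is a matching whose size is at least $1-\varepsilon$ times the sum of all the weights.
\end{proposition}

\begin{proposition}[Montgomery \cite{mont}]\label{mont}
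For all large $m$ there is a bipartite graph of maximum degree at most $100$, with classes $X_0$ and $X_1\sqcup X_2$, where $|X_0|=3m$ and $|X_1|=|X_2|=2m$, such that for every $X'\subset X_2$ of size $m$ there is a perfect matching between $X_0$ and $X_1\cup X'$.
\end{proposition}

\section{Cubes and Classes}\label{cubes}

Put $s=2q^D$. In this section and the next, implied constants depend only on $q$ and $D$. A \emph{cube} is an expression
\begin{equation}\label{cube}
\sum_{\omega\in\{0,1\}^s}(-1)^{|\omega|}\pt{x+\omega_1d_1+\dots+\omega_sd_s},\qquad x,d_1,\dots,d_s\in V.
\end{equation}
Its $2^s$ signed terms are its \emph{vertices}. Any vertex can be taken as the initial one, at the cost of an overall sign, and so the negative of a cube is a cube. Let $\Lambda(V)\subset\mathcal A(V)$ be the group generated by the cubes, and put
\[
G(V)=\mathcal A(V)/(\Lambda(V)+\mathbb Z\pt0).
\]
The \emph{class} $\cl(f)$ of $f\in\mathcal A(V)$ is its residue in $G(V)$. The class of a labelling is $\cl(h)=\sum_{\pt x\in\PP(B)}\cl\pt{Hx}$. When every coordinate is labelled, this is the class of the image.

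\begin{lemma}\label{exponent}
Each $p^s(\pt x-\pt0)$ is a sum of $O(1)$ cubes, so $p^sG(V)=0$. If $A$ is an affine subspace of dimension at least $s$, then $\sum_{x\in A}\pt x$ has class $0$. If $r\ge s$, then $\PP(V)$ has class $0$.
\end{lemma}
\begin{proof}
Write $V$ multiplicatively and let $I$ be the augmentation ideal of the group ring $\mathbb Z[V]$. The ideal $I^s$ is additively generated by the elements $g(g_1-1)\cdots(g_s-1)$, which map to cubes. Expanding $(1+(g-1))^p=1$ gives $p(g-1)\in(g-1)^2\mathbb Z[g]$. Iterating this proves the first assertion. It also gives $pI\subset I^2$.

The sum of the elements of $A$ is $g\prod_{i=1}^t(1+g_i+\dots+g_i^{p-1})$ with $t\ge s$. Each factor of the product lies in $p+I$, so the sum lies in $p^t+I^t$, and its class is $0$. Taking $A=V$, we get $(q-1)\cl(\PP(V))=0$, and $q-1$ is prime to $p$.\qed
\end{proof}

\begin{lemma}\label{sparse}
We have $\log|G(V)|=O(r^s)$. If $f\in\mathcal A(V)$ has class $0$ and its coefficients add up to $0$, then $f$ is a sum of $O(\|f\|+r^sq^{r/2})$ cubes.
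\end{lemma}
\begin{proof}
Let $V=V_1\oplus\dots\oplus V_t$. For $J\subset[t]$, let $\pi_J$ be the projection onto $V_J=\bigoplus_{i\in J}V_i$, and put $f_J=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\pi_{J'}f$. For $g_i\in V_i$ we have, in $\mathbb Z[V]$,
\[
g_1\cdots g_t=\sum_{|J|<s}\prod_{i\in J}(g_i-1)+\sum_{|J|=s}\prod_{i\in J}(g_i-1)\prod_{i>\max J}g_i.
\]
Hence, for every $f$, the difference $f-\sum_{|J|<s}f_J$ is a sum of at most $t^s\|f\|$ cubes.

First let the $V_i$ be lines. Then $G(V)$ is generated by the $O(r^s)$ points with fewer than $s$ nonzero coordinates, and the first assertion follows from Lemma \ref{exponent}. An element $f$ as in the statement lies in $\Lambda(V)$, so $f_J\in\Lambda(V_J)$. For $|J|<s$ this is one of finitely many fixed lattices. Expanding in a basis of it, we write $f_J$ as a sum of $O(\|f\|)$ cubes. Thus
\begin{equation}\label{crude}
\text{every $f\in\Lambda(V)$ is a sum of $O(r^s\|f\|)$ cubes.}
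\end{equation}

Now take $t=2s$ summands of nearly equal dimensions. Then $f'=\sum_{|J|<s}f_J$ differs from $f$ by $O(\|f\|)$ cubes, has norm $O(\|f\|)$, and is supported on $O(q^{r/2})$ points. By Lemma \ref{exponent}, another $O(\|f\|)$ cubes reduce the coefficients of these points below $p^s$ in absolute value. The coefficients still add up to $0$, so the result has norm $O(q^{r/2})$, and we apply (\ref{crude}) to it.\qed
\end{proof}

\section{Switches}\label{switches}

Fix a subspace $M\subset V$ of dimension $s+(D+1)^3$ and give it the structure of a field extension of $\F$. The \emph{fibre} of $x\notin M$ is the set $\{\pt{x+y}:y\in M\}$. The fibres partition $\PP(V)\setminus\PP(M)$. Each has $|M|$ points and class $0$.

Our constructions take place in a \emph{zone}, which is a union of fibres, some of them marked as \emph{spent}. Only fibres of the zone currently in use are ever marked. Given a subspace $Y\supset M$, a vector $z\notin Y$ is \emph{fresh} over $Y$ if all the points $\pt{z+y}$, $y\in Y$, lie in unspent fibres of the zone. When $z$ is chosen, these fibres become spent. In this section we assume that fresh vectors are available. This will be verified when the lemmas are applied.

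An \emph{operation} starts from the span $Y$ of $M$ and of the $O(1)$ vectors it deals with. It chooses $O(1)$ vectors, each fresh over the span of $Y$ and the preceding ones, and so it spends $O(1)$ fibres. The chosen vectors are independent modulo $Y$, so each vector of the enlarged space has a well defined \emph{fresh part} in their span. We use two facts constantly:
\begin{itemize}
\item vectors in the same fibre have proportional fresh parts;
\item a vector with nonzero fresh part lies in a \emph{new} fibre, that is, a fibre of the zone that was not spent before the operation.
\end{itemize}
A linear map is \emph{fresh} on a subspace if it sends a basis of that subspace to fresh vectors.

\begin{remark}\label{greedy}
Let $v$ be unlabelled, and suppose that $H$ is injective on the vectors of $B$ supported on labelled neighbours of $v$. Then giving $v$ a fresh label adds to the image a set of points in new fibres.
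\end{remark}

The \emph{type} of a coordinate $v$ is the isomorphism class of the set of coordinates at distance at most $3$ from $v$, rooted at $v$ and equipped with the family of its subsets that lie in a basic set. There are $O(1)$ types. Fix a model of each type $\tau$, with root $v$, and let $\Gamma$ be the set of neighbours of $v$. Put $e=e_v$, take a second copy $e'$ of $e$, and define
\begin{gather*}
\Lk=\{x\in\F^\Gamma:e+x\in B\},\qquad k=|\Lk|\le q^D,\\
K=\F^\Gamma\oplus\F e\oplus\F e',\qquad \sigma=\sum_{x\in\Lk}\big(\pt{e'+x}-\pt{e+x}\big).
\end{gather*}

\begin{definition}
A \emph{$\tau$-switch} is a linear map $\phi:K\to V$. Its \emph{effect} is $\phi(\sigma)$ and its \emph{base} is $\phi(\PP(B_{\Gamma\cup\{v\}}))\in\mathcal A(V)$. Its \emph{reverse}, obtained by interchanging $\phi(e)$ and $\phi(e')$, has the opposite effect. The classes of the effects of all $\tau$-switches generate a subgroup $G_\tau(V)$ of $G(V)$.
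\end{definition}

If a coordinate of type $\tau$ and its neighbours are labelled according to $\phi$, they contribute the base to the image. Changing the root label from $\phi(e)$ to $\phi(e')$ then adds the effect. In particular,
\begin{equation}\label{change}
\begin{gathered}
\text{assigning, changing or erasing the label of a coordinate of type $\tau$}\\
\text{changes $\cl(h)$ by an element of $G_\tau(V)$.}
\end{gathered}
\end{equation}

Given linear maps $\phi,\psi_1,\dots,\psi_w$ and $\omega\subset[w]$, we write $\phi_\omega=\phi+\sum_{i\in\omega}\psi_i$. Pairing the sets that differ in the element $i$ shows that
\begin{equation}\label{diff}
\sum_{\omega\subset[w]}(-1)^{|\omega|}\pt{\phi_\omega(x)}=0\quad\text{whenever $\psi_i(x)=0$ for some $i$.}
\end{equation}
The next lemma is the central step. It realizes a sum of cubes by switches of any given type, without overlaps.

\begin{lemma}\label{trade}
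Let $L$ and $T$ be disjoint sets of points outside $\PP(M)$ such that $L-T$ is a sum of $t$ cubes. Spending $O(t)$ fibres, one can find $O(t)$ $\tau$-switches whose effects add up to $L-T$ and whose bases add up to $T+Q$, where the terms of $Q$ lie in pairwise different new fibres. Each switch maps $\F^\Gamma\setminus\{0\}$ into fibres that are new for the operation that created it.
\end{lemma}
\begin{proof}
Call \emph{old} the points, possibly including $\pt0$, that occur as vertices of the given cubes, and mark as spent the fibres of the zone that contain them. Every cube has the form $\phi(\kappa)$, where $\kappa$ is the standard cube in $\F^{s+1}$, whose vertices $x_1,\dots,x_w$ ($w=2^s$) are the $0/1$ vectors with first entry $1$, and $x_1=(1,0,\dots,0)$. Any three of the $x_i$ are linearly independent.

In Steps 1 and 2 we change the list of cubes without changing its sum, and maintain the following property.
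\begin{quote}
$(*)$ Every vertex that is not old lies in a new fibre. That fibre contains exactly one other vertex of the list, and the two have opposite signs.
\end{quote}

\emph{Step 1: splitting.} For each given cube $\phi(\kappa)$, choose maps $\psi_1,\dots,\psi_w$, where $\psi_i$ vanishes on $x_i$ and is fresh on a complement of $\F x_i$. By (\ref{diff}), we may replace $\phi(\kappa)$ by the cubes $-(-1)^{|\omega|}\phi_\omega(\kappa)$, $\omega\ne\emptyset$.

The fresh part of $\phi_\omega(x_j)$ is $\sum_{i\in\omega\setminus\{j\}}\psi_i(x_j)$. It vanishes only for $\omega=\{j\}$, and then the vertex is old. Suppose that $\phi_\omega(x_j)$ and $\phi_{\omega'}(x_{j'})$ have nonzero proportional fresh parts. Then $\omega\setminus\{j\}=\omega'\setminus\{j'\}$, and for $i$ in this set the vectors $x_j,x_{j'}$ are proportional modulo $x_i$. Hence $j=j'$, and $\omega,\omega'$ differ at most in $j$. This proves $(*)$.

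\emph{Step 2: cancelling.} Suppose that an old point occurs with both signs. Each cube from Step 1 has at most one old vertex, so this happens in two different cubes. After changing initial vertices and rescaling, these are $\phi(\kappa)$ and $-\phi'(\kappa)$, with $\phi(x_1)=\phi'(x_1)$ representing the old point. The two cubes were built from different single maps $\psi_i$ in Step 1. Hence $\phi(x_j)$ and $\phi'(x_j)$ lie in different fibres for $j\ge2$.

Put $\psi_1=\phi'-\phi$ and, in a further operation, choose $\psi_2,\dots,\psi_w$ as in Step 1. By (\ref{diff}), we may replace the two cubes by the cubes $-(-1)^{|\omega|}\phi_\omega(\kappa)$ with $\omega\not\subset\{1\}$. Among the vertices of these, those with zero fresh part are exactly $\phi(x_j)$ and $\phi'(x_j)$, $j\ge2$, with their former signs. If two of the other vertices lie in one fibre, then as before they have the same $j$, and their sets $\omega$ agree outside $\{1,j\}$. If $j\ge2$ they also agree at $1$, because $\psi_1(x_j)\notin M$. Thus $(*)$ is preserved, and the replacement cubes have no old vertex.

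After $O(t)$ such steps, the old vertices are the points of $L$ with positive sign and those of $T$ with negative sign, each occurring once. In particular no vertex is represented by a vector of $M$. Each map $\phi_\omega$ in the list involves some $\psi_i$ that is fresh on a complement of $\F x_i$. So $\phi_\omega(u)\in M$ forces $u\in\F x_i$, and therefore $u=0$. Thus every cube now has the form (\ref{cube}) with $x,d_1,\dots,d_s$ independent modulo $M$.

\emph{Step 3: from cubes to switches.} Fix such a cube. Let $e',y_1,\dots,y_{2k-1}$ be the vectors occurring in $\sigma$. They are pairwise non-proportional, and $2k-1\le s$. Define maps $\phi,\psi_1,\dots,\psi_s:K\to V$ by
\[
\phi(e')=x,\qquad\psi_i(e')=d_i\ \ (i\le s),\qquad\psi_i(y_i)=0\ \ (i\le 2k-1),
\]
each being fresh on a complement of the span of the vectors on which it was prescribed. Take the switch $\phi_\omega$ when $|\omega|$ is even and its reverse when $|\omega|$ is odd. By (\ref{diff}), only the term $\pt{e'}$ of $\sigma$ contributes to the total effect, which is therefore the given cube.

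The space $M$ and the images of $\phi,\psi_1,\dots,\psi_s$ are independent. Moreover $\phi$ is injective, and $\ker\psi_i$ is $\F y_i$ for $i\le 2k-1$ and $0$ otherwise. So two different pairs $(\omega,\pt u)$ and $(\omega',\pt{u'})$ give the same fibre only if $\pt u=\pt{u'}=\pt{y_i}$ and $\omega,\omega'$ differ exactly in $i$. In that case the two terms have opposite signs.

Now the base of a switch consists of the negative terms of its effect and of points coming from $\F^\Gamma$. Also, $\phi_\omega(u)$ has nonzero fresh part unless $u\in\F e'$. Hence the bases add up to the negative vertices of the cube together with points in pairwise different new fibres. Summing over the cubes and using $(*)$ finishes the proof.\qed
\end{proof}

We next describe how to keep coordinates in reserve for switches that are not yet known. Choose $\F$-independent elements $\lambda_u\in M$, one for each coordinate $u$ of the model of $\tau$, and put $\lambda(x)=\sum x_u\lambda_u$. A \emph{$\tau$-bundle} consists of $|M|$ copies of the model in $[n]$, indexed by $y\in M$, whose roots have type $\tau$. When it is set up, the roots are at distance at least $9$ from each other and from all labelled coordinates. The coordinate $u$ of copy $y$ gets the label
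\begin{equation}\label{bundle}
g(e_u)+\lambda_uy,
\end{equation}
where $g$ is a fresh linear map. If $x\ne0$ is a vector of $B$ supported on the model, its copies are mapped onto $g(x)+M$, because $\lambda(x)\ne0$. So the bundle adds pairwise different new fibres to the image. We call them the \emph{fibres of the bundle}. Each bundle will be relabelled at most once.

\begin{lemma}\label{use}
Suppose a labelling contains an unused $\tau$-bundle. Let $\phi$ be a $\tau$-switch whose base terms lie in pairwise different fibres, none of them a fibre of the bundle. One operation relabels the bundle so that the image loses some fibres of the bundle, and gains the fibres of the base points, some pairwise different new fibres, and $\phi(\sigma)$. The class changes by $\cl(\phi(\sigma))$.
\end{lemma}
\begin{proof}
In (\ref{bundle}), replace $g$ by the map $g'$ that equals $\phi$ at the root and its neighbours, is fresh at distance $2$ from the root, and equals $g$ at distance $3$. All affected vectors of $B$ are supported inside single copies of the model. Those supported on $\Gamma\cup\{v\}$ now give the fibres of the base points. The others have a nonzero entry at distance $2$, so they give new fibres.

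Suppose that two of the latter vectors give the same fibre. After scaling, they agree at distance $2$. Deleting these entries leaves two vectors of $B$, each supported on $\Gamma$ or at distance $3$, with the same value of $g'$ modulo $M$. By the hypothesis they are equal. So the new fibres are pairwise different. Finally, change the root label of copy $0$ from $\phi(e)$ to $\phi(e')$.\qed
\end{proof}

\begin{lemma}\label{correct}
Using $O(r^s)$ unused $\tau$-bundles and $O(r^s)$ operations, one can add any element of $G_\tau(V)$ to the class of a labelling. The image loses some fibres of these bundles and gains a set of points in new fibres.
\end{lemma}
\begin{proof}
Any generating set of $G_\tau(V)$ contains one of size at most $\log_2|G(V)|$. By Lemmas \ref{exponent} and \ref{sparse}, the given element is thus a sum of $O(r^s)$ terms $\cl(\phi(\sigma))$. For each term choose fresh maps $\psi_1,\dots,\psi_s$ on $K$. Since $\sum_\omega(-1)^{|\omega|}\phi_\omega(\sigma)$ is a sum of cubes,
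\[
\cl(\phi(\sigma))=-\sum_{\omega\ne\emptyset}(-1)^{|\omega|}\cl(\phi_\omega(\sigma)).
\]
The points $\pt{\phi_\omega(u)}$, for $\omega\neq\emptyset$ and $\pt u\in\PP(K)$, lie in pairwise different new fibres. Apply Lemma \ref{use} to each $\phi_\omega$ or to its reverse, according to the sign.\qed
\end{proof}

\begin{lemma}\label{selector}
Let $A_1,\dots,A_j$, $1\le j\le100$, be different fibres, each spent or outside the zone. With $O(1)$ operations, one can label coordinates around $O(1)$ roots of type $\tau$, at distance at least $9$ from each other and from the labelled coordinates, with the following property. There is a set $Q$ of points in new fibres such that, for each $i$, a suitable choice of the root labels alone makes the contribution to the image equal to $A_i+Q$. The points of $A_i$ come from vectors whose support contains a root.
\end{lemma}
\begin{proof}
Choose $a_i$ with $\pt{a_i}\in A_i$. Set up a bundle, except that in state $i$ we put $g(e)=a_i$. The vectors avoiding the roots give fixed new fibres. The others give the fibres $A_{i,x}$ of $a_i+g(x)$, $x\in\Lk$. Here $A_{i,0}=A_i$. The $A_{i,x}$ with $x\neq0$ are new, and differ from each other and from the fixed fibres.

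Let $x\ne0$ and $l<j$. By Lemma \ref{sparse}, applied in a subspace of bounded dimension, $A_{l+1,x}-A_{l,x}$ is a sum of $O(1)$ cubes. Apply Lemma \ref{trade}, and use each resulting switch to label a separate root and its neighbours. Together these contribute $A_{l,x}+Q_{l,x}$, for a set $Q_{l,x}$ of points in new fibres. After all their root labels are changed, they contribute $A_{l+1,x}+Q_{l,x}$. In state $i$, take the first alternative for $l<i$ and the second for $l\ge i$. Then, in every state, each of $A_{1,x},\dots,A_{j,x}$ is covered exactly once.\qed
\end{proof}

\section{Almost Perfect Labellings}\label{almost}

We now consider sequences of coverings with $N=|V|\to\infty$ and $n=O(N)$, and we pass to subsequences freely. A union of fibres $R$ is \emph{uniform of density $\theta$} if
\[
|\{z\in V:\pt{z+x}\in R\text{ for all }x\in U\}|=(\theta^{|U|}+o(1))N,
\]
uniformly over all sets $U$ of at most $t_0$ vectors that are different modulo $M$. Here $t_0$ is a sufficiently large constant depending on $q$ and $D$. The union of all fibres is uniform of density $1$, and deleting $o(N)$ fibres preserves uniformity.

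\begin{lemma}\label{uniform}
A uniform set of density $\theta=\theta_1+\dots+\theta_j>0$, with fixed $\theta_i\ge0$, can be partitioned into uniform sets of densities $\theta_1,\dots,\theta_j$. In a uniform zone of density $\theta>0$, fresh vectors are available as long as at most $cN$ fibres are spent, where $c=c(q,D,\theta)>0$.
\end{lemma}
\begin{proof}
Put each fibre in part $i$ independently with probability $\theta_i/\theta$. For $z\notin M+\mathrm{span}(U)$, the vectors of $z+U$ lie in different fibres, so each count has the required expectation. One fibre affects a count by $O(1)$. By the bounded differences inequality, a deviation of $N^{2/3}$ has probability $\exp(-\Omega(N^{1/3}))$, and there are only $O(N^{t_0})$ sets $U$.

For the second assertion, take $U$ to be a transversal of $Y/M$, and note that each spent fibre excludes $O(1)$ vectors $z$.\qed
\end{proof}

A \emph{local vector} is a nonzero vector supported on the labelled neighbours of one unlabelled coordinate. A labelling is \emph{spread} if the largest number of local vectors with a common value of $H$ is $o(N)$.

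\begin{lemma}\label{nibble}
Let $h$ be a spread labelling with domain $\Omega$, and let $R$ be a uniform set of positive density with $|R|=|\PP(B)\setminus\PP(B_\Omega)|$. Then $h$ extends to all but $o(N)$ coordinates in such a way that the image gains a subset of $R$, which necessarily misses only $o(N)$ points of $R$.
\end{lemma}
\begin{proof}
Split $[n]\setminus\Omega$ into $O(1)$ sets $I_1,I_2,\dots$, each with mutual distances at least $3$. For $v\in I_c$, let $\Lk_v$ be the set of $x$ supported on $\Omega\cup I_1\cup\dots\cup I_{c-1}$ with $e_v+x\in B$, and put $k_v=|\Lk_v|$. Then $\sum k_v=|R|$. Partition $R$ into uniform sets $R_c$ of densities
\[
\theta_c=\lim\frac{q-1}{N}\sum_{v\in I_c}k_v.
\]
We label all but $o(N)$ coordinates of each $I_c$ in turn, using points of $R_c$ and keeping the labelling spread. If $\theta_c=0$ there is nothing to do, so let $\theta=\theta_c>0$.

Discard $v\in I_c$ if it has an unlabelled neighbour in an earlier set, or if $H$ is not injective modulo $M$ on $\Lk_v$. By induction and spreadness, only $o(N)$ coordinates are discarded. For the others put $U_v=H(\Lk_v)$, a set closed under scalar multiplication.

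Form a hypergraph on $I_c\cup R_c$ as follows. For each remaining $v$ and each $z$ such that all the points $\pt{z+u}$, $u\in U_v$, lie in $R_c$, take an edge consisting of $v$ and these points, with weight $\theta^{-k_v}/N$. The weight at $v$ is $1+o(1)$. The weight at $\pt x\in R_c$ is at most
\[
\ell(x)=\frac{q-1}{N}\sum_v\sum_{u\in U_v}\theta^{-k_v}\,\mathbf 1\big[\pt{x+u'-u}\in R_c\text{ for all }u'\in U_v\big].
\]
Summing over the $(\theta+o(1))N$ vectors $x$ with $\pt x\in R_c$, uniformity gives $\sum\ell(x)=(\theta+o(1))N$. By spreadness, for all but $o(N^2)$ pairs $(v,u),(v',u')$, the sets $U_v-u$ and $U_{v'}-u'$ have only $0$ in common modulo $M$. Hence uniformity also gives $\sum\ell(x)^2=(\theta+o(1))N$. It follows that $\sum(\ell(x)-1)^2=o(N)$.

We may therefore lower the weights, losing $o(N)$ in total, so that the weight at each vertex is at most $1$. We also delete the edges with $z\in\mathrm{span}(U_v)$, which have total weight $O(1)$. Each remaining edge has $k_v$ different points. Two given points lie in $o(N)$ common edges, by spreadness, and a coordinate and a point lie in $O(1)$. So the weight at each pair is $o(1)$.

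To preserve spreadness, add auxiliary vertices $(a,j)$ with $a\in V$ and $1\le j\le\lceil\sqrt N\rceil$. Let $W_v$ be the set of vectors with nonzero entry at $v$ that are otherwise supported on labelled coordinates within distance $2$ of $v$. To the edge $(v,z)$ add a vertex $(Hw,j_w)$ for each $w\in W_v$, where $Hw$ is computed with the label $z$ at $v$. Do this for all choices of the indices $j_w$, dividing the weight equally among them. Given $v$ and $w$, the equation $Hw=a$ determines $z$. So each auxiliary vertex has weight $O(N^{-1/2})$, and the edges still have bounded size.

Proposition \ref{kahn} now gives a matching covering all but $o(N)$ coordinates of $I_c$. Label them accordingly. Each new local vector involves exactly one newly labelled coordinate $v$ and lies in $W_v$. Hence each value is taken by $O(\sqrt N)$ new local vectors, and the labelling remains spread.\qed
\end{proof}

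\section{Perfect Codes}\label{perfect}

\begin{proposition}\label{sequence}
Let $\cF_1,\cF_2,\dots$ be coverings of degree at most $D$, where $\cF_i$ is $i$-divisible and its unit ball has $q^{r_i}$ elements, with $r_i\to\infty$. Then some $\cF_i$ admits a perfect code.
\end{proposition}
\begin{proof}
We omit the index $i$ and take it large. Put $V=\F^r$ and $N=q^r$, so that $n=\Theta(N)$. After passing to a subsequence, the number of coordinates of each type is constant or tends to infinity, and the ratios of the unbounded numbers converge in $[0,\infty]$. Let $S$ be the set of coordinates of the types with constant count. The other types fall into \emph{levels} $1,\dots,J$, where a type of level $j$ occurs $\Theta(\mu_j)$ times and
\[
\mu_0=1,\qquad\mu_{j-1}=o(\mu_j),\qquad\mu_J=N.
\]
For a subspace $W\subset V$, let $G_{\ge j}(W)$ be the sum of the groups $G_\tau(W)$ over the types of level at least $j$. An inclusion $W\subset W'$ maps $G_{\ge j}(W)$ into $G_{\ge j}(W')$.

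\smallskip
\emph{Step 1: the rare types.} Divisibility gives a labelling of $[n]$ with values in a subspace $V_0\subset V$ of bounded dimension, injective on $B_S$. Its class in $G(V_0)$ is $0$, because the coefficient of every point is divisible by $p^s$. We may assume $M\subset V_0$. Erase the labels outside $S$. By (\ref{change}), we obtain a proper labelling $h_0$ of $S$ with class in $G_{\ge1}(V_0)$.

Choose subspaces $V_0\subset V_1\subset\dots\subset V_{J-1}\subset V$ with $|V_j|=\Theta(\min(\mu_j^2,N))$. For $1\le j<J$ we construct a proper labelling $h_j$ with values in $V_j$ and class in $G_{\ge j+1}(V_j)$. Its domain has size $O(\mu_j)$ and contains $S$ and all coordinates of level at most $j$.

Start from $h_{j-1}$. Use all the fibres of $V_j$ as the zone, marking those that meet the image as spent. For each type of level $j$, set up $\lceil\sqrt{\mu_j}\rceil$ bundles. There is room for them, since only $o(\mu_j)$ coordinates are labelled. Label the other unlabelled coordinates of level $j$ by Remark \ref{greedy}. By (\ref{change}), the class lies in $G_{\ge j}(V_j)$. Since $(\dim V_j)^s=o(\sqrt{\mu_j})$, Lemma \ref{correct}, applied in $V_j$, removes its summands of level $j$. Only $O(\mu_j)=o(|V_j|)$ fibres are spent, so fresh vectors are available throughout. This gives $h_j$.

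From now on we work in $V$, starting from $h_{J-1}$. Its domain has size $o(N)$, and all unlabelled coordinates have level $J$.

\smallskip
\emph{Step 2: the reserve and the absorber.} Choose positive constants $\rho,\zeta,\eta$, in this order, each sufficiently small in terms of $q$, $D$, the frequencies of the types of level $J$, and the preceding constants. By Lemma \ref{uniform}, we can partition the fibres that do not meet the image into uniform sets $R_0$, $Z$ and $R$ of densities $\rho$, $\zeta$ and $1-\rho-\zeta$. All their fibres start unspent.

This step uses $O(\rho N)$ roots and single coordinates. As $\rho$ is small, each can be chosen at distance at least $9$ from the others and from all previously labelled coordinates.

First, with zone $Z$, set up $\lceil\eta N\rceil$ bundles of each type of level $J$. These form the \emph{reserve}. Let $m$ be the number of fibres of $Z$ that they do not cover. As $\eta$ is small, $Z$ has between $m$ and $2m$ fibres.

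Second, take the graph of Proposition \ref{mont}. Identify the fibres of $Z$ with vertices of $X_2$, and delete the other vertices of $X_2$. Identify $X_1$ with $2m$ fibres of $R_0$, and mark these as spent. With zone $R_0$ and a type of level $J$, apply Lemma \ref{selector} to the set of neighbours of each vertex of $X_0$. This spends $O(\zeta N)$ fibres of $R_0$, so fresh vectors are available. We call the result the \emph{absorber}. By the matching property, for any $m$ fibres of $Z$, its root labels can be chosen so that it contributes exactly these fibres and a fixed subset of $R_0$. For now, let it contribute the $m$ fibres missed by the reserve.

Third, for each point outside $Z\cup R$ that is still uncovered, label a single coordinate by a representative of that point. This includes the uncovered points of $\PP(M)$.

The image is now exactly $\PP(V)\setminus R$. We claim that the labelling is spread. Only $o(N)$ local vectors meet the domain of $h_{J-1}$. Every other one is supported on one single coordinate, on one copy in a bundle, or on the coordinates of one switch. In the first case it represents the point assigned to that coordinate. In the other cases it avoids the root, all of whose neighbours are labelled. Its value then lies in a fibre that was new for the operation that created the bundle or switch. So these local vectors take each value $O(1)$ times, which proves the claim.

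The \emph{reduced image} is the image minus the $m$ fibres of $Z$ contributed by the absorber. It does not depend on the choice of these fibres. This remains true as further coordinates are labelled, since all neighbours of the absorber's roots are labelled already. In Steps 3 and 4, ``covered'' refers to the reduced image and the zone is $Z$. Every fibre of $Z$ that meets the reduced image is spent. These steps spend only $o(N)$ further fibres and use $o(N)$ bundles, so fresh vectors and unused bundles remain available.

\smallskip
\emph{Step 3: labelling everything.} Since $|\PP(B)|=|\PP(V)|$, Lemma \ref{nibble} applies to $R$. Then label the remaining $o(N)$ coordinates by Remark \ref{greedy}. Its hypothesis holds because the vectors concerned avoid the roots of the absorber, and so are counted in the reduced image, which is a set.

By (\ref{change}), the class now lies in $G_{\ge J}(V)$. Using Lemma \ref{correct} and the reserve, make it $0$. The reduced image is then a set of class $0$, with $|\PP(V)|-m|M|$ points. It contains $\PP(M)$, it misses $o(N)$ points outside $Z$, and only $o(N)$ fibres of $Z$ are partly covered.

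\smallskip
\emph{Step 4: removing the leftover.} Let $L$ be the set of uncovered points, excluding the completely uncovered fibres of $Z$. Then $|L|=o(N)$ and $|M|$ divides $|L|$. By Lemma \ref{exponent}, $\cl(L)=0$. Fix a type $\tau$ of level $J$, with $k=|\Lk|$. Add to $L$ fewer than $k$ unspent fibres of $Z$, and mark them as spent, so that $k|M|$ divides $|L|$. Denote the present reduced image by $E$. Every fibre of $Z$ that meets $E\cup L$ is spent.

Take $|L|/(k|M|)$ unused $\tau$-bundles of the reserve. For each of them, choose a fresh vector $a$ and a fresh linear map $\psi:M\to V$, and give the root of copy $y$ the label $a+\psi(y)$. The image loses $k$ fibres of the bundle and gains the points
\[
\pt{a+\psi(y)+g(x)+\lambda(x)y},\qquad x\in\Lk,\ y\in M.
\]
These lie in pairwise different new fibres. For fixed $x$, the displayed vectors form an affine subspace of dimension $\dim M$. So the set $T$ of all the points gained has class $0$, and $|T|=|L|$.

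By Lemma \ref{sparse}, $L-T$ is a sum of $o(N)$ cubes. Lemma \ref{trade} gives $o(N)$ switches with total effect $L-T$. Their base terms lie in pairwise different fibres of $Z$, all of which were unspent before $T$ was chosen. Apply Lemma \ref{use} to each switch, with a separate unused bundle. The reduced image becomes
\[
E+T+(L-T)-E^-+E^+=E+L-E^-+E^+.
\]
Here $E^-\subset E$ is a union of fibres of reserve bundles, and $E^+$ is a union of pairwise different fibres of $Z$ disjoint from $E\cup L$.

Thus the reduced image is a set whose complement is a union of fibres of $Z$. By counting, there are exactly $m$ of them. Choose the root labels of the absorber so that it contributes these fibres. The image is now $\PP(V)$.\qed
\end{proof}

Propositions \ref{nec} and \ref{sequence} together give our main result.

\begin{theorem}\label{main}
For all $q$ and $D$ there is a positive integer $C$ with the following property. Let $\cF$ be a covering of degree at most $D$ with $|B|=q^r$, where $r\ge2C$. Then $\cF$ admits a perfect linear single-error-correcting code over $\F$ if, and only if, it is $C$-divisible.
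\end{theorem}
\begin{proof}
Necessity holds for every $C$. If sufficiency failed for every $C$, the counterexamples for $C=1,2,\dots$ would contradict Proposition \ref{sequence}.\qed
\end{proof}

From now on, $C$ is the constant of Theorem \ref{main}.

\begin{corollary}
In Definition \ref{div}, one may require that $H$ has at most $C+(D+1)q^{2C}$ nonzero columns. Hence, for fixed $q$ and $D$, the existence of a perfect linear single-error-correcting code can be decided in polynomial time.
\end{corollary}
\begin{proof}
Take $H$ with $\dim X\le C$, and multiply its columns outside $S$ by variables $\xi_v\in\{0,1\}$. The number $\nu_a(\xi)$ of preimages of $a$ in $B$ is a polynomial in $\xi$ of degree at most $D+1$. By Lucas' theorem,
\[
\prod_{a\in X}\binom{\nu_a(\xi)-1}{q^C-1}
\]
is nonzero modulo $p$ exactly when $q^C$ divides every $\nu_a(\xi)$, which is the case for $\xi=(1,\dots,1)$. The multilinear form of this function has integer coefficients and degree at most $(D+1)q^{2C}$. Take a minimal monomial whose coefficient is nonzero modulo $p$, and set exactly its variables equal to $1$. This proves the first assertion.

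Exhaustive search over $S$ and $H$ now takes polynomial time, and the coverings with $r<2C$ are finite in number.\qed
\end{proof}

\section{Optimal Redundancy, Bursts and Graphs}\label{appl}

If $|B|\le q^r$, add $(q^r-|B|)/(q-1)$ \emph{isolated} coordinates, each forming a basic set by itself. The new ball has $q^r$ elements, and a perfect code for the new covering gives a map $\F^n\to\F^r$ that is injective on $B$.

To verify divisibility, we attach to $H:\F^n\to X$ its \emph{profile}, the element of $(\mathbb Z/q^C)^{\PP(X)}$ whose entry at $\pt a$ is the number of preimages of $a$ in the ball. When the ball has $q^r$ elements and $r\ge C$, condition 2 of Definition \ref{div} says that the profile is $0$. Profiles add when no basic set meets two of the groups of nonzero columns.

\begin{theorem}\label{additive}
For all $q$ and $D$ there is $C'$ such that every covering of degree at most $D$ with $|B|\le q^r-C'$ admits a linear single-error-correcting code over $\F$ of redundancy at most $r$.
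\end{theorem}
\begin{proof}
Take $C'=q(C+q^{2C})$. Then $r\ge2C$, and at least $C+q^{2C}$ isolated coordinates are added. Given $S$, start with the projection onto $X=\F^S$. For each $\pt a\in\PP(X)$, give the label $a$ to fewer than $q^C$ isolated coordinates outside $S$, so that the profile vanishes at $\pt a$. Theorem \ref{main} applies.\qed
\end{proof}

For $k\ge1$, let $\mathcal L_k\subset(\mathbb Z/q^C)^{\PP(X)}$ be generated by the elements
\[
u_W=q^{k-\dim W}\,\PP(W),\qquad W\subset X,\quad1\le\dim W\le k.
\]
It also contains $\PP(W)$ when $\dim W>k$, because the number of $k$-dimensional subspaces of $W$ through a point is independent of the point and prime to $p$.

\begin{theorem}\label{box}
Fix $q$, $d$ and $b_1,\dots,b_d\ge2$. If $n_i\ge3b_i$ for all $i$ and $n_1\cdots n_d$ is sufficiently large, then the least redundancy of a linear code correcting one $b_1\times\dots\times b_d$ burst in an $n_1\times\dots\times n_d$ array is $\lceil\log_q|B|\rceil$. In particular, a perfect code exists if, and only if, $|B|$ is a power of $q$.
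\end{theorem}
\begin{proof}
Call an interval of $[n_i]$ \emph{long} if it has length $b_i$, and \emph{short} if it is the intersection of two consecutive long intervals. The long intervals containing a given set are consecutive, so if there are any, they outnumber the short ones containing it by one. Hence
\begin{equation}\label{incl}
\mathbf 1_B=\sum_A(-1)^{j(A)}\,\mathbf 1_{\F^A},
\end{equation}
where $A$ runs over the products of long or short intervals and $j(A)$ is the number of short sides. Put $k=\prod(b_i-1)$. Then $|A|\ge k$, with equality exactly when all sides are short. In particular, $q^k$ divides $|B|$.

Let $r=\lceil\log_q|B|\rceil$ and add the isolated coordinates. Their number is a multiple of $q^k$, so we can split them into batches of size $q^k$. Given $S$, label its array cells by independent vectors. For each batch meeting $S$, take a further direct summand $W'$ of dimension $k+1$ and a hyperplane $W$ of it, and label the batch by representatives of $\PP(W')\setminus\PP(W)$. All other labels are $0$. This map is injective on $B_S$, its target $X$ has bounded dimension, and by (\ref{incl}) its profile $f$ lies in $\mathcal L_k$.

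A \emph{pattern} is a labelling, by vectors of $X$, of a box $A_0$ with sides $b_i-1$, placed so that all its translates that meet it are products of short intervals. Since $n_i\ge3b_i$ and the volume is large, we can place any bounded number of patterns far from each other and from $S$. The group of profiles has bounded order. So, to cancel $f$, it suffices to show that the group generated by the profiles of patterns contains every $u_W$. We use induction on $w=\dim W\le k$.

Let $w=1$. Label one cell by a generator of $W$. It lies in $k$ boxes of size $k$, so by (\ref{incl}) the profile is $cu_W$ with $c\equiv(-1)^dk\pmod q$. If instead we give this label to two opposite corners of $A_0$ (which coincide when $k=1$), we get $c'u_W$ with $c'\equiv(-1)^d(2k-1)\pmod q$. The number $2c-c'$ is a unit modulo $q^C$.

Let $w\ge2$. Put a basis of $W$ on $w$ cells of $A_0$, including two opposite corners. The only box of size $k$ containing all these cells is $A_0$. So the profile is a unit multiple of $u_W$ plus multiples of elements $u_{W''}$ with $\dim W''<w$. This completes the induction, and Theorem \ref{main} applies.\qed
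\end{proof}

\begin{example}
For $d=1$ we have $|B|=q^{b-1}((q-1)(n-b+1)+1)$. So, for all $q$ and $b\ge2$, perfect $b$-burst-correcting codes of length $b-1+(q^m-1)/(q-1)$ exist for all large $m$. Thus \cite[Conjecture 1]{et2} is false.
\end{example}

\begin{example}
For binary $2\times2$ bursts, (\ref{incl}) shows that $|B|=2^r$ is equivalent to
\[
(5n_1-4)(5n_2-4)=5\cdot2^{r-1}-4.
\]
Since $2$ is a primitive root modulo $11^j$, each choice $5n_1-4=11^j$ gives infinitely many solutions. So there are perfect codes with both sides of the array arbitrarily large.
\end{example}

A graph is \emph{set-sequential} if its vertices can be labelled by vectors of some $\mathbb F_2^r$ so that these labels, together with the sums of the labels at the ends of each edge, list every nonzero vector exactly once. This says precisely that the covering of Example \ref{exgraph} admits a perfect binary code.

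\begin{theorem}\label{graph}
Fix $D$. A sufficiently large graph with all degrees between $1$ and $D$ is set-sequential if, and only if,
\begin{enumerate}
\item the numbers of its vertices and edges add up to $2^r-1$ for some $r$, and
\item the set of its vertices of even degree is empty or cannot be covered by two edges.
\end{enumerate}
\end{theorem}
\begin{proof}
The first condition says that $|B|=2^r$. The vector $z=\sum_{x\in B}x$ is the indicator of the vertices of even degree, so the second condition says that $\mathrm{wt}_\cF(z)\notin\{1,2\}$. Necessity is the known parity argument (see \cite{hegde}): the vectors of $\mathbb F_2^r$ add up to $0$, so $z$ belongs to every perfect code.

Conversely, given $S$, enlarge it to a set $S'$ by adding five vertices of even degree, or all of them if there are fewer. The restriction $z'$ of $z$ to $S'$ has $\mathrm{wt}_\cF(z')\notin\{1,2\}$. Hence the natural map $H$ onto $X=\mathbb F_2^{S'}/\{0,z'\}$ is injective on $B_{S'}$. Its profile $f$ satisfies $\sum_a f_a\,a=Hz=0$. Therefore $f$ lies in $\mathcal L_2$, since the generators $2\pt a$ and $\pt a+\pt b+\pt{a+b}$ of that group are defining relations for $X$.

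For some pair $(d,d')$, there are many edges whose ends have degrees $d$ and $d'$ and which lie far from each other and from $S'$. For different nonzero $a,b\in X$, labelling the ends of such an edge by $(a,0)$, $(0,a)$, $(a,a)$ or $(a,b)$ adds to the profile, respectively,
\[
(d+1)\pt a,\qquad(d'+1)\pt a,\qquad(d+d')\pt a,\qquad d\pt a+d'\pt b+\pt{a+b}.
\]
The group generated by these elements contains $2\pt a$ and $\pt{a+b}-\pt a-\pt b$, and hence $\mathcal L_2$. So boundedly many such edges cancel $f$, and Theorem \ref{main} applies.\qed
\end{proof}

In particular, every sufficiently large tree of bounded degree on $2^m$ vertices, with all degrees odd, is set-sequential. On the other hand, a tree of maximum degree $3$ on $2^m$ vertices with exactly two vertices of degree $2$ is not. So the divisibility condition cannot be omitted from Theorem \ref{main}, and the constant in Theorem \ref{additive} cannot in general be $0$.

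\end{document}
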